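# Alertness Under Interval Excitation: The Exact Order of Continuous Estimators That Recover From $k$ Visible Parameter Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the on-line estimation of $q$ parameters of a noise-free, scalar-output linear regression when the parameters jump at most $k$ times, at unknown instants, and the regressor is only interval exciting between jumps. Suppose that every jump is immediately visible in the data. We construct a polynomial regressor generator, without resets or thresholds, with which a gradient estimator converges exponentially to the final parameter value. We then prove that, among differential equations with a continuous right-hand side and unique forward solutions, the least order of a consistent estimator is exactly $(k+1)q(q+3)/2$. Without visibility, the least order is still $2k+2$ for $q=1$, but for $q\ge2$ no such estimator of finite order can handle even one jump.

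## I. Introduction

A gradient estimator for a linear regression equation (LRE) with a persistently exciting (PE) regressor converges exponentially [1]. It is also *alert*: if the parameters change, it converges again. Convergence is now known to survive when PE is weakened to interval excitation (IE). Bobtsov, Yi, Ortega and Astolfi [2] combined dynamic regressor extension and mixing (DREM) [3] with energy pumping-and-damping [4] to generate a new LRE with a more exciting regressor. Exponential convergence under IE alone was subsequently established in [5]–[7].

The fate of alertness is less clear. In the last experiment of [2] the parameter jumps shortly before the excitation disappears, and the estimate settles at a wrong value. Two questions were left open there: how large this ultimate error is, and how the generator could re-initialize itself.

The available remedies use side information, stronger excitation, delays or switching logic. The resetting estimator of [7] needs the jump instants. The hybrid estimator of [8] needs PE when the parameters are piecewise constant. The scheme of [9] uses a sliding window, hence an infinite-dimensional state. The closest result is that of Glushchenko and Lastochkin [10], who treat unknown jump instants assuming a dwell time and IE after each detection. They reset their filters when a residual becomes nonzero, so their state is a discontinuous function of the data.

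In this paper we determine what is possible for ordinary differential equations with a *continuous* right-hand side, the class to which the generator of [2] belongs. Our results for noise-free data are the following.

- If there are at most $k$ jumps, each of them is visible, and the regressor is IE on every interval of constancy, then a polynomial cascade of filters re-initializes itself automatically and yields exponential convergence (Proposition 1).
- The least order of an estimator that is consistent under these conditions is exactly $(k+1)q(q+3)/2$ (Proposition 2). The lower bound covers time-varying and non-Lipschitz estimators with arbitrary output maps. Thus every jump costs as many states as a complete least-squares estimator, and no finite order serves all $k$.
- With at most $n$ visible jumps, every estimator of order $n$ can be left with an ultimate error of at least half the jump size. For $q\ge2$, one jump that is not visible defeats every estimator of finite order (Proposition 3).

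Section II formulates the problem and Section III constructs the generator. Section IV contains the main result, the bounds on the ultimate error, and a modification for noise of known size. Section V revisits the experiment of [2], and Section VI concludes.

**Notation.** $I$ is the identity matrix, $e_1,\dots,e_q$ is the standard basis of $\mathbb R^q$, and $\mathbf 1:=e_1+\dots+e_q$. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\operatorname{adj}$ for the adjugate. Identities involving the data hold almost everywhere (a.e.).

## II. On-line Estimation of a Jumping Parameter

### A. Problem formulation

Consider the LRE
$$
w(t)=\psi^\top(t)\theta(t),\tag{1}
$$
where $w(t)\in\mathbb R$ and $\psi(t)\in\mathbb R^q$ are measured and $\psi\in\mathcal L_\infty$. The parameter is piecewise constant:
$$
\theta(t)=\theta_j\ \text{ on }\ \mathcal I_j:=[t_j,t_{j+1}),\qquad 0=t_0<\dots<t_m<t_{m+1}=\infty .
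$$
We call $(\psi,\theta)$ a *scenario with $m$ jumps*. The number $m$, the instants $t_j$ and the values $\theta_j$ are unknown. With $z:=\operatorname{col}(\psi,w)$ and $v_j:=\operatorname{col}(\theta_j,-1)$, equation (1) reads $v_j^\top z=0$ on $\mathcal I_j$.

A vector signal is *IE on an interval* if no nonzero constant vector is orthogonal to it on that interval. Equivalently, its Gram matrix over some bounded subinterval is positive definite.

**Assumption 1 (IE).** $\psi$ is IE on each of $\mathcal I_0,\dots,\mathcal I_m$.

**Assumption 2 (visibility).** For $1\le j\le m$ and every $t>t_j$,
$$
\int_{t_j}^t|\psi^\top(s)(\theta_j-\theta_{j-1})|\,ds>0 .
$$

Together they say that the excitation for a new value arrives after the old value has stopped fitting the data. Our designs also work under the following alternative, which involves only $\psi$ and the last jump instant.

**Assumption 3.** There is $\sigma>t_m$ such that $\psi$ is IE on $[t_m,\sigma]$ and on $[\sigma,\infty)$.

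**Definition 1.** An *estimator of order $n$* is a system
$$
\dot\chi=F(t,\chi,z),\qquad \chi(0)=\chi_0\in\mathbb R^n,\qquad \hat\theta=h(t,\chi,z),\tag{2}
$$
where $F$ is continuous, solutions are unique in forward time, and the solution from $\chi_0$ exists on $[0,\infty)$ for every bounded $z$. The designer chooses $\chi_0$, and $h$ is arbitrary. The estimator is *$k$-alert* if $\hat\theta(t)\to\theta_m$ in every scenario with $m\le k$ jumps that satisfies Assumptions 1 and 2.

By forward uniqueness, the state reached under piecewise constant data depends continuously on the starting point and on the values and durations of the pieces [11, Ch. II, Thm. 3.2].

Note that the data determine $\theta_m$ whenever $\psi$ is IE on $\mathcal I_m$. Indeed, if two such scenarios have the same data, then one of their last intervals contains the other, and IE on the smaller one forces the final values to agree. The limitations found below are therefore not caused by a lack of identifiability.

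### B. Detection instants

Define $\tau_0:=0$ and
$$
\tau_{j+1}:=\inf\{t>\tau_j:\ z\text{ is IE on }[\tau_j,t]\},\qquad \inf\emptyset:=\infty.\tag{3}
$$
If $\tau_j<\infty$, then $\tau_{j+1}>\tau_j$, because $\theta$ is constant just to the right of $\tau_j$. Moreover, some nonzero vector is orthogonal to $z$ on all of $[\tau_j,\tau_{j+1})$, since a decreasing family of nonzero subspaces of $\mathbb R^{q+1}$ has a nonzero intersection.

**Lemma 1.** In every scenario, $J:=\max\{j:\tau_j<\infty\}$ satisfies $J\le m$. Under Assumptions 1 and 2, $\tau_j=t_j$ for $j\le m$. Under Assumptions 1 and 2, or under Assumption 3,
$$
\psi\text{ is IE on }[\tau_J,\infty)\quad\text{and}\quad v_m^\top z=0\text{ on }[\tau_J,\infty).\tag{4}
$$

*Proof.* Since $v_j^\top z=0$ on $\mathcal I_j$, the inequality $\tau_j\ge t_j$ implies $\tau_{j+1}\ge t_{j+1}$. Hence $\tau_{m+1}=\infty$.

On $\mathcal I_j$ we have $\operatorname{col}(a,b)^\top z=\psi^\top(a+b\theta_j)$. This gives the following fact.

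$(*)$ If $\psi$ is IE on a subinterval of $\mathcal I_j$, the vectors orthogonal to $z$ on that subinterval are the multiples of $v_j$.

Let Assumptions 1 and 2 hold, and suppose $\tau_j=t_j$ with $j<m$. By Assumption 2, $v_j$ is not orthogonal to $z$ on $[t_{j+1},t]$ for any $t>t_{j+1}$. By $(*)$, $z$ is IE on $[t_j,t]$, so $\tau_{j+1}=t_{j+1}$. Thus $J=m$ and (4) follows.

Now let Assumption 3 hold. We claim that $\tau_J\le\sigma$. Otherwise $\tau_j\le\sigma<\tau_{j+1}<\infty$ for some $j$. If $\tau_j\ge t_m$, then $v_m$ is orthogonal to $z$ on $[\tau_j,\infty)$. If $\tau_j<t_m$, some nonzero vector is orthogonal to $z$ on $[\tau_j,\sigma]\supset[t_m,\sigma]$. By $(*)$ it is a multiple of $v_m$, so it remains orthogonal to $z$ forever. Both cases contradict $\tau_{j+1}<\infty$.

Therefore $[\sigma,\infty)\subset[\tau_J,\infty)$. Some nonzero vector is orthogonal to $z$ on $[\tau_J,\infty)$, and by $(*)$ it is a multiple of $v_m$. This proves (4). $\square$

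## III. Generation of the New LRE

We use a cascade of regressor extensions of Kreisselmeier's type [12], applied to the augmented vector $z$. A stage stays singular while its data are consistent with a single parameter value. When it becomes nonsingular, its determinant pushes the gate of the next stage off an unstable equilibrium. The gate is pumped near zero and damped near one, in the spirit of [2], [4].

Fix $\lambda>0$. For $j=0,\dots,k$, let
$$
\begin{aligned}
\dot g_j&=(1-g_j)(\lambda g_j+d_{j-1}), & g_j(0)&=0,\\
\dot Z_j&=(1-g_j)(\lambda g_j+d_{j-1})\,zz^\top, & Z_j(0)&=0,
\end{aligned}\tag{5}
$$
where $d_{-1}:=1$ and $d_j:=\det Z_j$. Apply the mixing step of [3] to each stage:
$$
Z_j=\begin{bmatrix}G_j&b_j\\ b_j^\top&*\end{bmatrix},\quad G_j\in\mathbb R^{q\times q},\qquad \Delta_j:=\det G_j,\qquad y_j:=\operatorname{adj}(G_j)\,b_j .\tag{6}
$$
With $g_{k+1}:=0$, the new regressor and output are
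$$
\Phi:=\sum_{j=0}^k(1-g_{j+1})\Delta_j,\qquad \mathcal Y:=\sum_{j=0}^k(1-g_{j+1})y_j .\tag{7}
$$

**Proposition 1.** Consider a scenario with $m\le k$ jumps that satisfies Assumptions 1 and 2, or Assumption 3. The following hold, with constants that depend on the scenario.

**F1** The state of (5) is bounded.

**F2** $\Phi(t)\ge c>0$ for all large $t$, so $\Phi$ is PE, and $\mathcal Y=\Phi\theta_m+O(e^{-\lambda t})$.

**F3** For every $\gamma>0$ and every $\hat\theta(0)$, the gradient estimator
$$
\dot{\hat\theta}=\gamma\Phi(\mathcal Y-\Phi\hat\theta)\tag{8}
$$
converges exponentially to $\theta_m$.

*Proof.* We show by induction that $d_{j-1}$ is bounded, is zero before $\tau_j$, and is positive after $\tau_j$. This is clear for $j=0$.

Assume it for $j$. By uniqueness, $g_j=0$ up to $\tau_j$. Afterwards $0<g_j<1$ and $\dot g_j>0$. Hence $Z_j=0$ up to $\tau_j$ and
$$
Z_j(t)=\int_{\tau_j}^t\dot g_j\,zz^\top ds,\qquad t>\tau_j .\tag{9}
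$$
The weight $\dot g_j$ is positive and its integral is at most one. Thus $0\le Z_j\le\|z\|_\infty^2I$, and $Z_j(t)$ is nonsingular exactly when $z$ is IE on $[\tau_j,t]$. In view of (3), this completes the induction and proves **F1**.

For $j>J$ we have $g_j\equiv0$ and $Z_j\equiv0$. For $j\le J$ the gate becomes positive and satisfies $\dot g_j\ge\lambda g_j(1-g_j)$, so $1-g_j=O(e^{-\lambda t})$.

By (4) and (9), $Z_Jv_m=0$. Therefore $b_J=G_J\theta_m$ and $y_J=\Delta_J\theta_m$. By (4) again, the nondecreasing matrix $G_J$ is eventually positive definite. Consequently $\Phi\ge\Delta_J\ge c>0$ for large $t$, and
$$
\mathcal Y-\Phi\theta_m=\sum_{j<J}(1-g_{j+1})(y_j-\Delta_j\theta_m)=O(e^{-\lambda t}).
$$
This is **F2**. Finally, $\tilde\theta:=\hat\theta-\theta_m$ obeys $\dot{\tilde\theta}=-\gamma\Phi^2\tilde\theta+O(e^{-\lambda t})$, which gives **F3**. $\square$

The generator uses no knowledge of the jump instants, a dwell time or an excitation level. It does reserve one stage for each jump. We show next that this expense cannot be avoided.

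## IV. The Order Needed for Alertness

### A. Main Result

Let $N:=q(q+3)/2$, which is the dimension of the space of traceless symmetric $(q+1)\times(q+1)$ matrices. For such a matrix $H$, put
$$
\mathcal Z(H):=H-\lambda_{\min}(H)I .
$$
This map recovers any singular positive semidefinite matrix from its traceless part. It allows us to compress (5) to
$$
\dot H_j=e^{-t}u_j\Big(zz^\top-\frac{|z|^2}{q+1}I\Big),\qquad H_j(0)=0,\qquad j=0,\dots,k,\tag{10}
$$
where
$$
u_0:=1,\qquad u_{j+1}:=\min\big\{1,\ \det\big(\mathcal Z(H_j)+zz^\top\big)+\|H_{j+1}\|\big\}.
$$
Compute $\Delta_j$ and $y_j$ as in (6), with $\mathcal Z(H_j)$ in place of $Z_j$, and set
$$
\hat\theta:=\frac{\sum_{j=0}^ke^{(j+1)\lambda t}\,y_j}{1+\sum_{j=0}^ke^{(j+1)\lambda t}\,\Delta_j}.\tag{11}
$$

**Proposition 2.** For all $q\ge1$ and $k\ge0$, the least order of a $k$-alert estimator in the sense of Definition 1 is
$$
(k+1)\,\frac{q(q+3)}2 .
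$$
More precisely:

**M1** The estimator (10), (11) has order $(k+1)N$, a locally Lipschitz vector field and a bounded state. It gives $\hat\theta-\theta_m=O(e^{-\lambda t})$ in every scenario with $m\le k$ jumps that satisfies Assumptions 1 and 2, or Assumption 3.

**M2** Every $k$-alert estimator has order $n\ge(k+1)N$.

The lower bound rests on a topological lemma. Write $\dim$ for covering dimension and $\check H$ for Čech cohomology with integer coefficients. We use the following classical facts about nonempty compact subsets $Y$ of Euclidean spaces [13], [14].

- **D1** Dimension is a topological invariant, it is monotone under inclusion, and $\dim Y\le\nu$ if $Y\subset\mathbb R^\nu$.
- **D2** $\dim(Y\times[0,1])=\dim Y+1$.
- **D3** If $Y$ is a countable union of compact sets of dimension at most $\mu$, then $\dim Y\le\mu$.
- **D4** $\dim Y$ is the largest $\mu$ such that $\check H^\mu(Y,A)\ne0$ for some closed $A\subset Y$.

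We also use the standard properties of $\check H$ on compact pairs [15, Chs. IX–X]: homotopy invariance, the exact sequence of a triple, excision in the form $\check H^\mu(A\cup B,B)\cong\check H^\mu(A,A\cap B)$, and continuity under decreasing intersections.

**Lemma 2.** Let $M\subset\mathbb R^\nu$ be nonempty and compact, and let $P\subset\mathbb R^p$ be a closed $p$-dimensional cube, $p\ge1$. Let $\Xi:M\times P\times[0,1]\to\mathbb R^\nu$ be continuous, with $\Xi(x,\omega,0)=x$ and
$$
\Xi(x,\omega,s)=\Xi(x',\omega',s'),\quad s,s'>0\quad\Longrightarrow\quad\omega=\omega'.\tag{12}
$$
Then, for some $a\in(0,1]$,
$$
\dim\Xi(M\times P\times[a,1])\ \ge\ \dim M+p+1 .
$$

The lemma is modelled on the theorem of Bestvina and Mess [16] (see also [17]) that a $Z$-set has smaller dimension than the ambient space. Here the deformed set is allowed to meet the original one.

*Proof.* Put $Y:=M\times P$ and $\mu:=\dim Y$. By **D2**, $\mu=\dim M+p$. Define
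$$
K_s(x,\omega):=(\Xi(x,\omega,s),\omega),\qquad X:=\bigcup_{0\le s\le1}K_s(Y).
$$
Then $X$ is compact and $K_0$ is the inclusion of $Y$ in $X$. By (12), the projection $\pi$ onto $\mathbb R^\nu$ is injective on $\bigcup_{s>0}K_s(Y)$. For $s>0$ it therefore embeds the compact set $D_s:=K_s(Y)\cap Y$ in $M$. Hence $D_s$ is empty or
$$
\dim D_s\le\dim M<\mu .\tag{13}
$$

We claim that $\dim X\ge\mu+1$. Suppose instead that $\dim X\le\mu$. By **D4**, there are a closed set $A\subset Y$ and a nonzero class $\alpha\in\check H^\mu(Y,A)$. Let
$$
B_s:=\bigcup_{0\le s'\le s}K_{s'}(A),\qquad A_s:=B_s\cap Y .
$$
The compact sets $A_s$ decrease to $A$ as $s\downarrow0$. By continuity of $\check H$, there is $s>0$ such that $\alpha$ is the image of a class in $\check H^\mu(Y,A_s)$.

Fix this $s$ and put $B:=B_s\cup K_s(Y)$, so that $B\cap Y=A_s\cup D_s$. The triples $(Y,B\cap Y,A_s)$ and $(X,Y\cup B,B)$, together with excision, give the exact sequences
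$$
\check H^\mu(Y,B\cap Y)\to\check H^\mu(Y,A_s)\to\check H^\mu(D_s,D_s\cap A_s),
$$
$$
\check H^\mu(X,B)\to\check H^\mu(Y,B\cap Y)\to\check H^{\mu+1}(X,Y\cup B).
$$
The last group in each line vanishes by **D4**: the first because of (13), the second because $\dim X\le\mu$. Thus the first arrow in each line is onto. It follows that $\alpha=K_0^*\beta$ for some $\beta\in\check H^\mu(X,B)$.

The maps $K_{s'}:(Y,A)\to(X,B)$, $0\le s'\le s$, form a homotopy of pairs, so $\alpha=K_s^*\beta$. But $K_s(Y)\subset B$, so $K_s^*\beta=0$. This contradiction proves the claim.

Finally, $X$ is the union of $Y$ and the compact sets $X_a:=\bigcup_{a\le s\le1}K_s(Y)$ for $a=1,\frac12,\frac13,\dots$ By **D3**, some $X_a$ has dimension at least $\mu+1$. The projection $\pi$ maps it homeomorphically onto $\Xi(M\times P\times[a,1])$. $\square$

*Proof of Proposition 2.* We begin with **M2**. Fix a $k$-alert estimator of order $n$, and call $x=(t,\chi)\in\mathbb R^{n+1}$ its *extended state*. A *pulse* is an interval on which $z$ is constant.

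*Step 1: the data.* For $1\le i\le(k+1)q$, write $i=jq+r$ with $0\le j\le k$ and $1\le r\le q$. The $i$-th pulse has duration $s_i\in(0,1]$ and value
$$
z=\operatorname{col}(0_{r-1},\,1,\,\omega_i),\qquad \omega_i=\operatorname{col}(\omega_{i,r+1},\dots,\omega_{i,q+1})\in P_i .\tag{14}
$$
Here $P_i\subset\mathbb R^{q+1-r}$ is the closed cube of side $\rho$ centred at $\operatorname{col}(0,\dots,0,(-1)^j)$. A *record of length $i$* consists of $z=0$ for a time $s_0\in[0,1]$, followed by pulses $1,\dots,i$.

Call the $q$ pulses with a given $j$ the $j$-th block. Their regressors form a unit triangular matrix. Hence $\psi$ is IE on the block, and exactly one value $\theta_j$ satisfies (1) there. As $\rho\to0$, this value tends uniformly to $(-1)^j\mathbf 1$.

On the first pulse of block $j+1$, the number $\psi^\top\theta_j$ is then close to $(-1)^j$, whereas $w$ is close to $(-1)^{j+1}$. Fix $\rho$ so small that these two numbers always differ. Every jump between blocks is then visible.

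*Step 2: the state remembers the last pulse.* Let $\mathcal R_i$ be the set of extended states at the end of records of length $i$. We claim that two such records ending at the same extended state have the same $\omega_i$.

Continue both records with the unit-length pulses $z=\operatorname{col}(e_l,\vartheta_l)$, $l=r+1,\dots,q$, where the $\vartheta_l$ are arbitrary, and then with $z=0$. If $r=q$, no pulse is added. We obtain two scenarios with $j\le k$ jumps that satisfy Assumptions 1 and 2.

By forward uniqueness, their estimates coincide after the end of the records. By $k$-alertness, their final parameter values coincide. The $r$-th component of the final value is
$$
\omega_{i,q+1}-\sum_{l=r+1}^q\omega_{i,l}\,\vartheta_l .
$$
Since the $\vartheta_l$ are arbitrary, the claim follows.

*Step 3: counting dimensions.* The set $M_0:=\mathcal R_0$ is the graph of a solution over $[0,1]$, so $\dim M_0=1$. Suppose that a nonempty compact set $M_{i-1}\subset\mathcal R_{i-1}$ has been found. For $x\in M_{i-1}$, let $\Xi(x,\omega_i,s)$ be the extended state obtained by applying (14) for a time $s$.

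This map is continuous, it equals $x$ at $s=0$, and it takes values in $\mathcal R_i$ for $s\in(0,1]$. By Step 2 it satisfies (12). Lemma 2, with $p=q+1-r$, gives a compact set $M_i\subset\mathcal R_i$ with
$$
\dim M_i\ge\dim M_{i-1}+q+2-r .
$$
Since $\sum_{r=1}^q(q+2-r)=N$, we conclude that
$$
n+1\ \ge\ \dim M_{(k+1)q}\ \ge\ 1+(k+1)N .
$$
This proves **M2**.

We turn to **M1**. The right-hand side of (10) is locally Lipschitz and is $O(e^{-t})$, so the state is bounded. Put
$$
\Gamma_j(t):=\int_0^te^{-s}u_j\,zz^\top ds .
$$
Then $H_j$ is the traceless part of $\Gamma_j$, and $\mathcal Z(H_j)=\Gamma_j-\lambda_{\min}(\Gamma_j)I$. We prove by induction on $j\le J$ that
$$
u_j=0\text{ a.e. before }\tau_j,\qquad u_j>0\text{ on }(\tau_j,\tau_{j+1}+\eta_j)\text{ for some }\eta_j>0 .\tag{15}
$$
This holds for $j=0$. Assume it for some $j\le J$ with $j<k$. By (3) and (15), $\Gamma_j(t)$ is singular for $t\le\tau_{j+1}$ and nonsingular for $t>\tau_{j+1}$. Write $S_j:=\mathcal Z(H_j)+zz^\top$.

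Before $\tau_j$, the matrix $S_j=zz^\top$ is singular. On $[\tau_j,\tau_{j+1})$ we have $S_j=\Gamma_j+zz^\top$, which annihilates any vector orthogonal to $z$ on that interval. Thus $\det S_j=0$ a.e. before $\tau_{j+1}$. By uniqueness, $H_{j+1}=0$ there, and so $u_{j+1}=0$ a.e. there. If $j=J$, this shows that $H_{J+1}\equiv0$, and all later stages vanish as well.

Now let $j<J$ and $t>\tau_{j+1}$. We show that $\Gamma_{j+1}(t)\ne0$. Otherwise $u_{j+1}z=0$ a.e. on $[\tau_{j+1},t]$. Either factor being zero implies $\det S_j=0$. So for almost every $s$ in this interval there is a unit vector $v$ with
$$
\Gamma_j(s)v=\lambda_{\min}(\Gamma_j(s))\,v,\qquad z^\top(s)v=0 .
$$
The function $v^\top\Gamma_j(\cdot)v-\lambda_{\min}(\Gamma_j(\cdot))$ is nonnegative and vanishes at $s$. Hence the derivative of $\lambda_{\min}(\Gamma_j)$ equals $v^\top\dot\Gamma_j(s)v=0$ for almost every such $s$. Since $\lambda_{\min}(\Gamma_j)$ is Lipschitz and vanishes at $\tau_{j+1}$, the matrix $\Gamma_j(t)$ is singular. This is a contradiction.

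Thus, for finite $t$ with $\tau_{j+1}<t\le\tau_{j+2}$, the matrix $\Gamma_{j+1}(t)$ is nonzero. It is also singular by (3), so its traceless part $H_{j+1}(t)$ is nonzero. If $\tau_{j+2}$ is finite, $H_{j+1}$ stays nonzero slightly beyond it by continuity. This gives (15) for $j+1$.

By (4) and (15), $\Gamma_Jv_m=0$, and so $\mathcal Z(H_J)=\Gamma_J$. As in Proposition 1, $y_J=\Delta_J\theta_m$ and $\Delta_J\ge c>0$ for large $t$. All the $\Delta_j$ are nonnegative, and the stages above $J$ vanish. Therefore, for large $t$,
$$
|\hat\theta-\theta_m|\le\frac{|\theta_m|+\sum_{j<J}e^{(j+1)\lambda t}\,|y_j-\Delta_j\theta_m|}{c\,e^{(J+1)\lambda t}}=O(e^{-\lambda t}).\qquad\square
$$

### B. The Ultimate Error

We now quantify the failure when there are too many jumps, or when a jump is not visible. The tool is the Borsuk–Ulam theorem: every continuous map from the unit sphere $S^n\subset\mathbb R^{n+1}$ to $\mathbb R^n$ takes the same value at some pair $\pm x$. Its use against continuous encodings is classical in approximation theory [18].

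**Proposition 3.** Consider any estimator (2) of order $n$.

**E1** For every nonzero $\theta^\star\in\mathbb R^q$ and every $T>0$, there is a scenario with at most $n$ jumps, at least $T$ apart, that satisfies Assumptions 1 and 2, has $\theta(t)\in\{\theta^\star,-\theta^\star\}$, and gives
$$
\limsup_{t\to\infty}|\hat\theta(t)-\theta_m|\ge|\theta^\star| .
$$

**E2** If $q\ge2$, then for every $R>0$ there is a scenario with one jump, of size $\sqrt{R^2+1}$, that satisfies Assumption 1 and gives
$$
\limsup_{t\to\infty}|\hat\theta(t)-\theta_1|\ge R .
$$

*Proof.* For $x=(x_0,\dots,x_n)\in S^n$, let $\kappa(x)$ be the sign of its last nonzero coordinate. Note that $\kappa(-x)=-\kappa(x)$.

For **E1**, apply blocks $i=0,\dots,n$ and then $z=0$. Block $i$ consists of $q$ pulses of length $T$, with
$$
\psi=|x_i|e_l,\qquad w=x_i\,e_l^\top\theta^\star,\qquad l=1,\dots,q .
$$
A nonzero block is IE and corresponds to the value $\operatorname{sign}(x_i)\theta^\star$. Place a jump at the start of each nonzero block whose sign differs from that of the preceding nonzero block. The resulting scenario satisfies Assumptions 1 and 2, and its final value is $\kappa(x)\theta^\star$.

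The state after the last block depends continuously on $x$, so it is the same for some pair $\pm x$. The two estimates coincide from then on, while the two final values are $2|\theta^\star|$ apart. One of the two scenarios therefore has the stated error.

For **E2**, apply the following unit-length pulses, and then $z=0$:

1. $\psi=e_l$ and $w=0$, for $l=1,\dots,q$;
2. $\psi=|x_i|e_1-Rx_ie_2$ and $w=0$, for $i=0,\dots,n$;
3. $\psi=e_2$ and $w=1$, followed by $\psi=e_l$ and $w=0$ for $l=3,\dots,q$.

Let $\theta_0=0$ and $\theta_1=\kappa(x)Re_1+e_2$. Place the jump at the start of the last nonzero pulse of the second group. Then (1) and Assumption 1 hold.

For some pair $\pm x$, the states at the end of the second group coincide. The later data do not depend on $x$, so the estimates coincide from then on. The two final values are $2R$ apart, which proves the claim. $\square$

In **E1** the estimator does no better than the constant guess $\hat\theta=0$. We also obtain the complete answer when visibility is not assumed.

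**Corollary 1.** Require $\hat\theta\to\theta_m$ in all scenarios with at most $k$ jumps that satisfy Assumption 1. For $q=1$, the least order of an estimator (2) that achieves this is $2k+2$. For $q\ge2$ and $k\ge1$, no estimator (2) achieves it.

*Proof.* For $q=1$, IE on $\mathcal I_m$ implies Assumption 3, because a positive integral of $\psi^2$ can be split into two positive parts. Now apply Proposition 2 with $N=2$. The second claim follows from **E2**. $\square$

**Remark 1.** The preceding lower bounds use scenarios with arbitrarily weak excitation. If $F$ is locally Lipschitz in $\chi$, the order must grow with $k$ even at a fixed excitation level.

To see this, use $k+1$ blocks of unit-length pulses $\psi=e_1,\dots,e_q$, with $\theta_j$ in a small open ball around $(-1)^j\mathbf 1$. Suppose that the estimator is consistent whenever any number of these blocks is followed by $z=0$. Then the state after block $j$ determines $\theta_j$, and hence the data of that block. By backward uniqueness it also determines the state after block $j-1$. So the final state is a continuous injective function of $(\theta_0,\dots,\theta_k)$, and $n\ge(k+1)q$.

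### C. Robustness

Suppose now that $w=\psi^\top\theta+\delta$ with $\|\delta\|_\infty\le\varepsilon$.

Exact alertness is incompatible with a uniform bound on the effect of noise. Take $\theta\equiv0$, and apply the pulses $\psi=e_1,\dots,e_q$ without noise. Follow them with the same pulses scaled by $\varepsilon/R$, with $\delta=\varepsilon$, and then with $z=0$. These are also the noise-free data of a visible jump to $R\mathbf 1$. Every $1$-alert estimator therefore converges to $R\mathbf 1$, and $R$ is arbitrary.

If the bound $\varepsilon$ is known, a continuous dead zone gives a robust generator. In (5), keep $d_{-1}=1$ and use
$$
d_j:=\max\{0,\ \det Z_j-\varepsilon^2(\operatorname{tr}Z_j)^q\}.\tag{16}
$$

**Proposition 4.** Fix $\lambda,\gamma>0$ and a scenario with $m\le k$ jumps that satisfies Assumptions 1 and 2. There are $\varepsilon_0,C>0$, depending on $\lambda$ and the scenario, with the following property. If $\|\delta\|_\infty\le\varepsilon\le\varepsilon_0$, then the state of (5)–(8) with (16) is bounded, and
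$$
\lim_{t\to\infty}|\hat\theta(t)-\theta_m|\le C\varepsilon .
$$

*Proof.* As before, $g_j$ is nondecreasing with values in $[0,1)$, and $Z_j$ is nondecreasing and bounded.

We first show that no gate opens too early. Suppose that $j\le m$ and $g_j=0$ up to $t_j$, which is true for $j=0$. For $t\le t_{j+1}$,
$$
\lambda_{\min}(Z_j(t))\le v_j^\top Z_j(t)v_j=\int_0^t\dot g_j\,\delta^2\,ds\le\varepsilon^2 ,
$$
where we used $|v_j|\ge1$. Since $\det Z_j\le\lambda_{\min}(Z_j)(\operatorname{tr}Z_j)^q$, we get $d_j=0$, and hence $g_{j+1}=0$, up to $t_{j+1}$. By induction, stage $m$ receives no data before $t_m$, and all higher stages remain zero.

For $\varepsilon=0$, Lemma 1 and the proof of Proposition 1 give $T$ and $c>0$ such that $G_m(T)\ge2cI$ and $g_j(T)>0$ for $j\le m$. The vector field is locally Lipschitz in the state, $\varepsilon$ and $\delta$. Hence, for small $\varepsilon_0$, the perturbed solution satisfies $G_m(T)\ge cI$ and $g_j(T)>0$ for $j\le m$.

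It follows that $g_j\to1$ for $j\le m$. Let $G\ge cI$ and $b$ be the limits of $G_m$ and $b_m$. Then $\Phi\to\det G$ and $\mathcal Y\to\operatorname{adj}(G)b$, so $\hat\theta\to G^{-1}b$. By the Cauchy–Schwarz inequality, the limiting error $\tilde\theta_\infty:=G^{-1}b-\theta_m$ satisfies
$$
\tilde\theta_\infty^\top G\tilde\theta_\infty=\int_{t_m}^\infty\dot g_m\,(\psi^\top\tilde\theta_\infty)\,\delta\,ds\le\varepsilon\sqrt{\tilde\theta_\infty^\top G\tilde\theta_\infty}.
$$
Thus $|\tilde\theta_\infty|\le\varepsilon/\sqrt c$. $\square$

## V. Example

The alertness experiment of [2] can be analysed without simulation. There $q=1$, the regressor is $\psi(t)=\sin(\pi t/10)$ on $[0,12]$ and zero afterwards, and $\theta$ jumps from $-5$ to $-4$ at $t=10$.

Take $k=1$ in (5). For $t>10$ put
$$
a_0:=\int_0^{10}\dot g_0\psi^2ds,\qquad a_1(t):=\int_{10}^t\dot g_0\psi^2ds .
$$
Then $\det Z_0=0$ up to $t=10$, and $\det Z_0=a_0a_1(t)>0$ afterwards. So the gate $g_1$ starts to open exactly at the jump. For $t\ge12$,
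$$
\Phi\ge\int_{10}^{12}\dot g_1\psi^2ds>0,\qquad \mathcal Y=-4\,\Phi-(1-g_1)\,a_0 .
$$
The pumping term keeps driving $g_1$ to one after the data have vanished. Hence the contribution of the old parameter decays exponentially and $\hat\theta\to-4$, with no ultimate error.

By Corollary 1, four states are necessary and sufficient for an estimator (2) to be consistent in all scalar scenarios with at most one jump that satisfy Assumption 1.

## VI. Conclusions and Future Research

We have shown that a generator of exciting regressors can re-initialize itself without resets, and we have found the exact cost of doing so. In the class of Definition 1, each visible jump requires $q(q+3)/2$ additional states. For $q\ge2$, IE alone does not allow recovery from even one jump. A fixed-order estimator that recovers from any number of jumps under IE must therefore leave this class, for instance through delays or through state-triggered resets such as those of [10].

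Two questions remain open. First, the minimal estimator (10), (11) is time-varying and has unbounded weights in its output map. The time-invariant polynomial design (5)–(8) uses $2(k+1)+q$ more states, and we do not know how many of these are needed. Second, under Assumption 3 alone we have proved that $(k+1)q(q+3)/2$ states suffice, but for $q\ge2$ we have not proved that they are necessary.
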